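\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Rem}{\mathcal{R}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Robust Local Attitude Stabilization by Magnetorquers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Celani showed that two magnetic control laws, one using attitude and attitude rate and one using attitude alone, make an inertial pointing attitude locally exponentially stable. The setting is a circular orbit in a dipole field, the averaged control matrix must be positive definite, and a gain scaling parameter must be small. One threshold on that parameter serves all inertia matrices with principal moments in a given compact positive interval. This paper proves both theorems under the same hypotheses by differentiating an explicit sum of squares along the nonlinear closed loop. For the first law two squares suffice, and the leading part of the derivative is a negative multiple of the mechanical energy. No averaging theorem, linearization theorem or invariance principle is used. A closed-form sufficient threshold for the first law is also obtained.
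\end{abstract}

\end{frontmatter}

\section{Introduction}

Magnetorquers turn a satellite by driving currents through coils that interact with the geomagnetic field. They are light and need no propellant, but they cannot produce torque about the field direction. A spacecraft with no other actuator must therefore rely on the variation of that direction along its orbit, and the resulting stability problem is time-varying.

Lovera and Astolfi \cite{LA04,LA05} solved the inertial pointing problem with low-gain laws that require the inertia matrix to be known. Celani \cite{Celani} removed that requirement. His Theorems 2 and 7 (in the arXiv numbering) give local exponential stability under a state feedback and an output feedback, with a gain threshold that depends on the inertia only through bounds on the principal moments. His proof linearizes the closed loop, applies a time-varying change of coordinates, and expands the inverse of that change by means of an auxiliary lemma. It then adds a small cross term to the energy of the averaged system, tunes that term with Young's inequality, and ends with a perturbation estimate. A later paper on sampled versions of the laws \cite{CelaniPC} uses LaSalle's principle, a matrix Lyapunov equation and a quoted averaging theorem. That route also works in continuous time, but it leaves the time variation to the averaging theorem, and uniformity in the inertia needs a further argument.

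Here the two theorems of \cite{Celani} are proved directly, with the same hypotheses and the same uniform threshold. The argument has two steps. Adding one small term to the angular momentum removes the oscillating part of the torque. The corrected momentum is then placed in a sum of squares whose cross terms cancel on differentiation, for every inertia matrix. There is no time-varying transformation to invert, no cross term to tune, and no stability theorem to quote.

The ingredients have the following precedents. The correction is the first-order term of classical Krylov--Bogoliubov averaging (see \cite[Chapter 10]{Khalil}). Evaluating a Lyapunov function at a corrected state is the method of Mazenc, Malisoff and de Queiroz \cite[Theorem 8]{MMQ}; see also \cite{KFM}. Weighting the momentum by the inverse of the averaged matrix is an idea that I recall from the work of Lovera and Astolfi, and adding a multiple of position to momentum is the familiar Li\'enard device. Explicit strict Lyapunov functions are known for mechanical systems under proportional derivative control \cite{Kod} and for magnetic detumbling \cite{PS}. The contribution of this paper is the particular functions (\ref{V}), (\ref{V1}) and (\ref{V2}), which reduce each theorem to a short identity.

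Section \ref{modeling} recalls the model. Section \ref{design} states the control laws and contains the complete proofs. The appendix, on which the proofs do not depend, computes a threshold for the state feedback. The laws are unchanged, so the reader is referred to \cite{Celani} for simulations.

\subsection{Notations}

The Euclidean norm and the induced matrix norm are both written $\|\cdot\|$. If $M$ is symmetric and positive definite, then $\|x\|_M^2=x^TMx$. For $x\in\mathbb{R}^3$, the skew symmetric matrix $x^\times$ is defined by $x^\times y=x\times y$. The identity matrix is $I$.

\section{Modeling}\label{modeling}

The model is that of \cite{Celani}. The attitude of the body frame relative to an Earth-centered inertial frame is a unit quaternion $q=[q_v^T\ q_4]^T$, and $\omega$ is the angular rate in body coordinates. With
\begin{equation*}
A(q)=(q_4^2-q_v^Tq_v)I+2q_vq_v^T-2q_4q_v^\times,\qquad
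W(q)=\frac12\begin{bmatrix}q_4I+q_v^\times\\-q_v^T\end{bmatrix},
\end{equation*}
the equations of motion are
\begin{equation}\label{plant}
\dot q=W(q)\omega,\qquad J\dot\omega=-\omega^\times J\omega+m_{coils}\times B^b .
\end{equation}
Here $J$ is the constant symmetric inertia matrix, $m_{coils}$ is the commanded magnetic moment, and $B^b=A(q)B^i(t)$, where $B^i(t)$ is the geomagnetic field in inertial coordinates.

\begin{assumption}\label{inertia}
Numbers $0<J_{min}\le J_{max}$ are given, and all eigenvalues of $J$ lie in $[J_{min},J_{max}]$.
\end{assumption}

Such a matrix $J$ will be called \emph{admissible}. On a circular orbit of radius $R$, a dipole of strength $\mu_m$ produces the field
\begin{equation*}
B^i(t)=\frac{\mu_m}{R^3}\left[3\big(\hat m(t)^T\hat r(t)\big)\hat r(t)-\hat m(t)\right].
\end{equation*}
The unit vectors $\hat r(t)$ and $\hat m(t)$ point toward the spacecraft and along the dipole, and each rotates uniformly about a fixed axis. Hence the entries of $B^i(t)$ are finite sums of constants and sinusoids, whose frequencies need not be commensurable. Nothing else about the dipole model will be used.

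\section{Control design}\label{design}

The target is $(q,\omega)=(\bar q,0)$ with $\bar q=[0\ 0\ 0\ 1]^T$. Both laws take $m_{coils}=B^b\times u$, which turns (\ref{plant}) into
\begin{equation}\label{system}
\dot q=W(q)\omega,\qquad J\dot\omega=-\omega^\times J\omega+A(q)\Gamma^i(t)A(q)^Tu,
\end{equation}
where $\Gamma^i(t)=\|B^i(t)\|^2I-B^i(t)B^i(t)^T$. This symmetric matrix is the sum of its time average $\Gamma^i_{av}$ and finitely many sinusoids of nonzero frequency.

\begin{assumption}\label{average}
The matrix $\Gamma^i_{av}$ is positive definite.
\end{assumption}

Each law has a proportional gain $k_1>0$ and a scaling parameter $\epsilon>0$. Put
\begin{equation*}
G(t)=\frac{k_1}{2}\Gamma^i(t),\qquad K=\frac{k_1}{2}\Gamma^i_{av},\qquad D(t)=\int_0^t\big(G(\tau)-K\big)\,d\tau .
\end{equation*}
Then $K>0$. The matrices $G$ and $D$ are bounded, being finite sums of constants and sinusoids. Let
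\begin{equation*}
x=q_v,\qquad v=\frac{\omega}{2\epsilon},\qquad \tilde u=-\frac{u}{\epsilon^2k_1},
\end{equation*}
and let a prime denote $\epsilon^{-1}d/dt$. Near the target $q_4=(1-\|x\|^2)^{1/2}$, and (\ref{system}) reads
\begin{equation}\label{scaled}
x'=(q_4I+x^\times)v,\qquad Jv'=-2v^\times Jv-A(q)G(t)A(q)^T\tilde u .
\end{equation}

In each proof $z$ will denote the scaled closed-loop state, which includes $x$ and $v$. For $k=1,2$, the symbol $\Rem_k$ stands for any quantity satisfying
\begin{equation}\label{rem}
\|\Rem_k\|\le C(\epsilon+\|z\|)\|z\|^k\qquad\text{for }\ 0<\epsilon\le1,\ \ \|z\|\le\tfrac12,\ \ t\ge0 .
\end{equation}
Throughout, $C$ denotes constants independent of $t$, $\epsilon$, $z$ and the admissible $J$. Multiplication by $J^{\pm1}$, $K^{\pm1}$, $G$ or $D$ preserves (\ref{rem}). The scalar product of an $\Rem_1$ with a vector of norm at most $C\|z\|$ is an $\Rem_2$.

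\subsection{State feedback}

The first result is \cite[Theorem 2]{Celani}. The uniformity in $J$, explained in Remark 3 of that paper, is included in the statement.

\begin{theorem}\label{state}
Let Assumptions \ref{inertia} and \ref{average} hold, fix $k_1,k_2>0$, and close the loop in (\ref{system}) with
\begin{equation}\label{pd}
u=-(\epsilon^2k_1q_v+\epsilon k_2\omega).
\end{equation}
There is $\epsilon^*>0$ such that, for every $\epsilon\in(0,\epsilon^*)$ and every admissible $J$, the equilibrium $(q,\omega)=(\bar q,0)$ is locally exponentially stable.
\end{theorem}

\begin{proof}
Put $z=(x,v)$, $b=k_2/k_1$ and $s=x+2bv$, so that $\tilde u=s$. Since $|q_4-1|$ and $\|A(q)-I\|$ are at most $C\|x\|$, equations (\ref{scaled}) give
\begin{equation}\label{first}
x'=v+\Rem_1,\qquad Jv'=-G(t)s+\Rem_1 .
\end{equation}
In particular $\|s'\|\le C\|z\|$. Define the corrected momentum
\begin{equation}\label{h}
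h=Jv+\epsilon D(t)s .
\end{equation}
Its derivative is $h'=Jv'+(G-K)s+\epsilon Ds'$, so
\begin{equation}\label{key}
h=Jv+\Rem_1,\qquad h'=-Ks+\Rem_1 .
\end{equation}
Now take
\begin{equation}\label{V}
V=\|h+bKx\|_{K^{-1}}^2+\|x\|_{J+b^2K}^2 .
\end{equation}
By (\ref{first}) and (\ref{key}), $(h+bKx)'=-K(x+bv)+\Rem_1$. Therefore
\begin{equation}\label{dV}
\begin{aligned}
\tfrac12V'&=-(Jv+bKx)^T(x+bv)+x^T(J+b^2K)v+\Rem_2\\
&=-b\left(\|v\|_J^2+\|x\|_K^2\right)+\Rem_2 .
\end{aligned}
\end{equation}

Up to an $\Rem_2$, the function $V$ equals $\|Jv+bKx\|_{K^{-1}}^2+\|x\|_{J+b^2K}^2$. This form controls $x$ and $Jv+bKx$, hence also $v$, with constants common to all admissible $J$. By (\ref{rem}), the remainders are arbitrarily small multiples of $\|z\|^2$ when $\epsilon$ and $\|z\|$ are small. Thus there are positive $\epsilon^*,\rho,c_1,c_2,c_3$, independent of $J$, such that
\begin{equation}\label{bounds}
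c_1\|z\|^2\le V\le c_2\|z\|^2,\qquad V'\le-2c_3V
\end{equation}
whenever $\epsilon<\epsilon^*$, $\|z\|\le\rho$ and $t\ge0$. Integrating from any $t_0\ge0$ gives
\begin{equation}\label{decay}
\|z(t)\|\le\sqrt{c_2/c_1}\;e^{-c_3\epsilon(t-t_0)}\|z(t_0)\|
\end{equation}
for as long as $\|z\|\le\rho$. If $\|z(t_0)\|<\rho\sqrt{c_1/c_2}$, this estimate prevents $\|z\|$ from reaching $\rho$, so it holds for all $t\ge t_0$. Finally, $\|x\|\le\|q-\bar q\|\le\sqrt2\|x\|$ when $q_4>0$. For fixed $\epsilon$, the norm of $z$ is therefore comparable to that of $(q-\bar q,\omega)$, and the theorem follows.
\end{proof}

\begin{remark}
Without their remainders, (\ref{key}) and $x'=v$ describe the oscillator $Jx''+2bKx'+Kx=0$. Its damping and stiffness are multiples of one matrix, because both act through the same coils. The weight $K^{-1}$ in (\ref{V}) removes that matrix from both. This is why the cross terms in (\ref{dV}) cancel even though $J$ and $K$ need not commute.
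\end{remark}

\begin{remark}
Keeping the terms of order $\epsilon$ in (\ref{dV}) yields a formula for a valid $\epsilon^*$, given in (\ref{threshold}) below. It is a sufficient bound and may be conservative.
\end{remark}

\subsection{Output feedback}

When the attitude rate is not measured, a filtered derivative of the attitude replaces it. The second result is \cite[Theorem 7]{Celani}, again with a threshold common to all admissible inertia matrices.

\begin{theorem}\label{output}
Let Assumptions \ref{inertia} and \ref{average} hold, fix $k_1,k_2,\alpha,\lambda>0$, and close the loop in (\ref{system}) with
\begin{equation}\label{dyn}
\begin{aligned}
\dot\delta&=\alpha(q-\epsilon\lambda\delta),\qquad \delta\in\mathbb{R}^4,\\
u&=-\epsilon^2\left(k_1q_v+k_2\alpha\lambda W(q)^T(q-\epsilon\lambda\delta)\right).
\end{aligned}
\end{equation}
There is $\epsilon^*>0$ such that, for every $\epsilon\in(0,\epsilon^*)$ and every admissible $J$, the equilibrium $(q,\omega,\delta)=(\bar q,0,\bar q/(\epsilon\lambda))$ is locally exponentially stable.
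\end{theorem}

\begin{proof}
This time put $a=1/(\alpha\lambda)$ and $b=k_2/(4k_1)$. Define $r\in\mathbb{R}^3$ and $r_4\in\mathbb{R}$ by
\begin{equation}\label{r}
a\begin{bmatrix}r\\r_4\end{bmatrix}=q-\epsilon\lambda\delta ,
\end{equation}
and let $z=(x,v,r,r_4)$, $s=x+2br$ and $y=x-ar$. The control is
\begin{equation*}
\tilde u=x+2b\left((q_4I-x^\times)r-r_4x\right)=s+\Rem_1,
\end{equation*}
so (\ref{first}) still holds. Differentiating (\ref{r}) gives $ar'=x'-r$ and $ar_4'=-x^Tv-r_4$. Hence
\begin{equation*}
y'=r,\qquad ar'=v-r+\Rem_1,\qquad ar_4'=-r_4+\Rem_1 .
\end{equation*}
Again $\|s'\|\le C\|z\|$, so the vector $h$ defined by (\ref{h}) satisfies (\ref{key}). Take $V=V_1+V_2$, where
\begin{align}
V_1&=\|h+bKy\|_{K^{-1}}^2+\|x\|_J^2+b(a+b)\|y\|_K^2+ab\|r\|_J^2,\label{V1}\\
V_2&=a\|s\|_K^2+a\|h\|_{J^{-1}}^2+2b\|h-Jr\|_{J^{-1}}^2+ar_4^2 .\label{V2}
\end{align}
Formula (\ref{V1}) reduces to (\ref{V}) at $a=0$, and $V_2$ accounts for the lag $v-r$ of the filter. Since $(h+bKy)'=-K(x+br)+\Rem_1$ and $x+br=y+(a+b)r$,
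\begin{align*}
\tfrac12V_1'&=-v^TJ(x+br)-by^TK\big(y+(a+b)r\big)\\
&\qquad+x^TJv+b(a+b)y^TKr+br^TJ(v-r)+\Rem_2\\
&=-b\left(\|r\|_J^2+\|y\|_K^2\right)+\Rem_2 .
\end{align*}
Since $as'=av+2b(v-r)+\Rem_1$,
\begin{align*}
\tfrac12V_2'&=s^TK\big(av+2b(v-r)\big)-av^TKs\\
&\qquad-2b(v-r)^T\big(Ks+a^{-1}J(v-r)\big)-r_4^2+\Rem_2\\
&=-\frac{2b}{a}\|v-r\|_J^2-r_4^2+\Rem_2 .
\end{align*}

The linear map $z\mapsto(r,y,v-r,r_4)$ is invertible and independent of $J$ and $\epsilon$. So, up to an $\Rem_2$, the derivative $V'$ is a quadratic form in $z$ that is negative definite uniformly in $J$. Moreover $V\le C\|z\|^2$, and
\begin{equation*}
V\ge\|x\|_J^2+a\|v\|_J^2+ab\|r\|_J^2+ar_4^2+\Rem_2 .
\end{equation*}
Thus (\ref{bounds}) holds for small $\epsilon$ and $\|z\|$, with constants independent of $J$, and (\ref{decay}) follows as before. By (\ref{r}), for fixed $\epsilon$ the norm of $z$ is comparable to that of $(q-\bar q,\omega,\delta-\bar q/(\epsilon\lambda))$.
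\end{proof}

Both theorems remain true when each coil saturates at a positive limit, as noted in \cite{Celani}. Indeed, $B^b$ is bounded and $u$ vanishes at the equilibrium, so the limit is not reached in a small enough neighborhood.

\section{Conclusions}

For a circular orbit with positive definite averaged control matrix, and for small gain scaling, Celani's two local exponential stability theorems follow from one correction of the angular momentum and an explicit sum of squares. The leading cross terms cancel identically in the inertia matrix, so the bounds on the principal moments enter only through norm estimates. This makes the threshold uniform without any further argument. Global convergence and the largest stabilizing value of $\epsilon$ are not addressed.

\appendix

\section{An explicit threshold for the state feedback}

Let $b=k_2/k_1$, let $\kappa$ be the least eigenvalue of $K$, and let $g,d>0$ be upper bounds for $\|G(t)\|$ and $\|D(t)\|$, respectively. Put
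\begin{equation*}
\ell_1=\sqrt{\frac1\kappa+\frac{4b^2}{J_{min}}},\qquad
\ell_2=\frac{1}{\sqrt{J_{min}}}+\frac{2bg\ell_1}{J_{min}},\qquad
\ell_3=\frac{\sqrt{J_{max}+b^2\kappa}}{\kappa}.
\end{equation*}
Then Theorem \ref{state} holds with
\begin{equation}\label{threshold}
\epsilon^*=\frac{b}{d\,(\ell_1^2+2\ell_2\ell_3)} .
\end{equation}

To see this, fix $0<\epsilon<\epsilon^*$ and write $E=\|v\|_J^2+\|x\|_K^2$ and $p=h+bKx$. Constants implied by $O(\cdot)$ may now depend on $\epsilon$, but not on $t$ or $J$. The remainders in (\ref{first}) are $O(\|z\|^2)$, so the computation (\ref{dV}) gives
\begin{equation*}
\tfrac12V'=-bE-\epsilon(x+bv)^TDs+\epsilon\,p^TK^{-1}Ds'+O(\|z\|^3).
\end{equation*}
By the Cauchy--Schwarz inequality, $\|s\|$ and $\|x+bv\|$ are at most $\ell_1\sqrt E$, and $\|K^{-1}Jv+bx\|\le\ell_3\sqrt E$. From $s'=v-2bJ^{-1}Gs+O(\|z\|^2)$ it follows that $\|s'\|\le\ell_2\sqrt E+O(\|z\|^2)$. The inequalities $\epsilon d\ell_1^2<b$ and $\ell_1\ge\kappa^{-1/2}$ give $\epsilon d\ell_1/\kappa\le b/\sqrt\kappa\le\ell_3$, whence $\|K^{-1}p\|\le2\ell_3\sqrt E$. Altogether,
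\begin{equation*}
\tfrac12V'\le-b\,(1-\epsilon/\epsilon^*)E+O(\|z\|^3).
\end{equation*}
Furthermore,
\begin{equation*}
p=(J+2b\epsilon D)v+(bK+\epsilon D)x,\qquad 2b\epsilon d<\frac{2b^2}{\ell_1^2}\le\frac{J_{min}}{2},
\end{equation*}
so $p$ and $x$ control $v$, and $V$ is comparable to $\|z\|^2$ uniformly in $t$ and $J$. Hence (\ref{bounds}) and (\ref{decay}) hold near $z=0$, with constants that may depend on the chosen $\epsilon$.

\end{document}
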